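\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\DE}{\operatorname{DE}}
\newcommand{\online}{\textsc{O-DISCO}}
\newcommand{\offline}{\textsc{P-DISCO}}

\title{One Triangle Inequality per Step:\\ A Short Proof of Small-Loss Bounds for Distributional RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Zhou, Wu, Kallus and Sun proved that an optimistic distributional reinforcement learning (RL) algorithm has regret that scales with the optimal cost. We give a short, self-contained proof of their theorem, with the same algorithm, assumption and eluder dimension, and with smaller constants. The proof summarizes the entire run by $H+1$ numbers that interpolate between the total predicted cost and the total true cost. The square roots of consecutive numbers are lengths of nearby vectors, so the triangle inequality controls their difference. This observation replaces the whole regret decomposition, including its self-bounding induction. It also yields their offline theorem in a few lines.
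\end{abstract}

\section{Introduction}

A small-loss bound says that learning is faster when the best policy is cheap. Over $K$ episodes of horizon $H$, with optimal expected cost $V^\star$, such a bound reads
\begin{equation}\label{eq:shape}
\sum_{k=1}^K \big(V^{\pi^k}-V^\star\big)\le 2H\sqrt{KV^\star\Gamma}+H^2\Gamma,
\end{equation}
where $\Gamma$ measures the complexity of the problem. The main theorem of \citet[Theorem 5.5]{wang2023} is a bound of this type for \online{}, an optimistic algorithm that fits cost-to-go distributions by maximum likelihood.

Their proof expands each episode's regret into Bellman errors and bounds each error in terms of the \emph{estimated} cost-to-go. An inductive self-bounding lemma then exchanges estimated costs for those of the played policy. Finally, an implicit inequality is solved to exchange the played policy for the optimal one.

Neither exchange is needed. After completing the square, \eqref{eq:shape} becomes
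\[
\sqrt{\textstyle\sum_k V^{\pi^k}}\le \sqrt{KV^\star}+H\sqrt{\Gamma}.
\]
This suggests looking for a quantity that starts below $KV^\star$, ends at $\sum_kV^{\pi^k}$, and whose square root moves by at most $\sqrt\Gamma$ in each of $H$ steps. The cost paid so far plus the predicted remaining cost, summed over all episodes, is such a quantity.

This paper contributes the following.
\begin{enumerate}
\item A telescoping lemma, proved by one triangle inequality per step, that does all the work of the regret decomposition (Section~\ref{sec:warmup}).
\item A complete proof of both the regret and the PAC parts of the online theorem. The constants $(160,18000)$ become $(15,51)$ (Section~\ref{sec:online}).
\item A proof of the offline theorem from the same lemma (Section~\ref{sec:offline}).
\end{enumerate}
The other two ingredients, a likelihood bound and a pigeonhole principle, are standard. The appendices prove them from scratch in the short forms that we need. No proof below relies on a cited result.

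\section{Related Works}

\paragraph{Analyses of \online{}}
The algorithm is a distributional version of GOLF \citep{jin2021}. Its original analysis builds on the use of triangular discrimination by \citet{foster2021}. \citet{wang2024more} prove variance-dependent bounds for it, which imply small-loss bounds with $H^{2.5}$ in the lower-order term. They keep the performance difference expansion and use a change-of-variance lemma in place of the self-bounding lemma. \citet{wang2024central} survey these arguments and extend them to the cross-entropy loss.

\paragraph{Square roots of values}
The closest idea to ours is due to \citet{ayoub2024}, and we owe the square-root geometry to them. Working in offline RL, they show that the Bellman optimality operator contracts a Hellinger distance between nonnegative value functions. A separate decomposition converts that distance into a suboptimality gap. \citet{bakhtiari2025} prove online small-cost bounds for losses that satisfy boundedness and variance conditions. As we recall it, their proof also uses a stagewise contraction lemma. Lemma~\ref{lem:telescope} is a scalar relative of these contraction arguments. By including past costs and summing over episodes \emph{before} taking square roots, it compares only numbers. No error between functions is propagated through the dynamics, and the conversion to regret consists of squaring.

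\paragraph{Likelihood and eluder arguments}
Appendix~\ref{app:mle} is the classical exponential-moment argument for maximum likelihood \citep{zhang2006,agarwal2020}. The $\ell_1$ eluder dimension is due to \citet{liu2022}, and its distributional form to \citet{wang2023}. The buckets in Appendix~\ref{app:eluder} come from \citet{russo2013}. Filling them in one forward pass is also known; see, for example, \citet[Appendix G]{he2024}. We always choose the least loaded bucket, which avoids counting dependent subsequences.

\section{Preliminaries}

We use the setting of \citet{wang2023}. An MDP has state space $\mathcal X$, a set $\mathcal A$ of $A$ actions, horizon $H$ and a fixed initial state $x_1$. At step $h$, action $a_h$ produces a cost $c_h\sim C_h(x_h,a_h)$ and a state $x_{h+1}\sim P_h(x_h,a_h)$. Costs are nonnegative and sum to at most $1$.

For a Markov policy $\pi$, let $\E_\pi$ denote expectation over a fresh trajectory of $\pi$, with any data-dependent objects held fixed. Let $d_h^\pi$ be the law of $(x_h,a_h)$ on that trajectory. Put $V^\pi=\E_\pi\sum_h c_h$ and $V^\star=\min_\pi V^\pi$.

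\paragraph{Distances}
Let $\Delta([0,1])$ be the set of probability densities on $[0,1]$ with respect to a fixed measure $\lambda$, and let $\bar p$ be the mean of $p$. The unnormalized squared Hellinger distance and the triangular discrimination are
\[
\rho^2(p,q)=\int(\sqrt p-\sqrt q)^2\,d\lambda,
\qquad
D_\triangle(p,q)=\int\frac{(p-q)^2}{p+q}\,d\lambda,
\]
with $0/0=0$. Since $p+q\le(\sqrt p+\sqrt q)^2\le2(p+q)$ and $|p-q|\le p+q$,
\begin{equation}\label{eq:equiv}
\rho^2\le D_\triangle\le2\rho^2
\qquad\text{and}\qquad D_\triangle\le2 .
\end{equation}
When $p$ and $q$ depend on $(x,a)$, we regard both distances as functions of $(x,a)$.

\paragraph{Distributional RL}
The learner has a finite class $\F=\F_1\times\dots\times\F_H$, where each $f_h\in\F_h$ maps $\mathcal X\times\mathcal A$ to $\Delta([0,1])$. The only element $f_{H+1}$ of $\F_{H+1}$ is the point mass at $0$. We write $\bar f_1(x_1,\pi)=\E_{a\sim\pi_1(x_1)}\bar f_1(x_1,a)$.

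The distributional Bellman backup $\T_h^\pi f_{h+1}(x,a)$ is the law of $c+y$, where $c\sim C_h(x,a)$, $x'\sim P_h(x,a)$, $a'\sim\pi_{h+1}(x')$ and $y\sim f_{h+1}(x',a')$. Taking means gives
\begin{equation}\label{eq:mean}
\E_\pi\big[\,\overline{\T_h^\pi f_{h+1}}(x_h,a_h)\big]
=\E_\pi\big[c_h+\bar f_{h+1}(x_{h+1},a_{h+1})\big].
\end{equation}
The greedy policy of $f$ is $\pi^f_h(x)=\arg\min_a\bar f_h(x,a)$. All ties are broken in a fixed order. The optimality backup is $\T_h^\star f_{h+1}=\T_h^{\pi^f}f_{h+1}$. The following condition \citep{wu2023,wang2023} is in force throughout.

\begin{assumption}[Bellman Completeness]\label{ass:bc}
$\T_h^\pi\F_{h+1}\subseteq\F_h$ for every policy $\pi$ and every $h\in[H]$.
\end{assumption}

In particular, the backward recursions $Z_h^\star=\T_h^\star Z^\star_{h+1}$ and $Z_h^\pi=\T_h^\pi Z_{h+1}^\pi$ define members of $\F$. Their means solve the ordinary Bellman equations, so $\min_a\bar Z_1^\star(x_1,a)=V^\star$ and $\bar Z_1^\pi(x_1,\pi)=V^\pi$.

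\section{Warm up: Square Roots of Costs Telescope}\label{sec:warmup}

Consider first a single cost $z\in[0,1]$ with density $p$. The number $\sqrt{\bar p}$ is the $L^2(\lambda)$ norm of $z\mapsto\sqrt{zp(z)}$. The triangle inequality and $z\le1$ therefore give $|\sqrt{\bar p}-\sqrt{\bar q}|\le\rho(p,q)$. The same reasoning handles many steps and many episodes at once.

\begin{lemma}[Telescoping]\label{lem:telescope}
For any $f^1,\dots,f^K\in\F$ and any policies $\pi^1,\dots,\pi^K$,
\[
\left|\sqrt{\sum_{k}V^{\pi^k}}-\sqrt{\sum_{k}\bar f_1^k(x_1,\pi^k)}\right|
\le\sum_{h=1}^H\sqrt{\sum_{k}\E_{d_h^{\pi^k}}\,\rho^2\big(f_h^k,\T_h^{\pi^k}f_{h+1}^k\big)} .
\]
\end{lemma}

\begin{proof}
For $h=1,\dots,H+1$, let
\[
S_h=\sum_k\E_{\pi^k}[c_1+\dots+c_{h-1}],
\qquad
M_h=S_h+\sum_k\E_{\pi^k}\big[\bar f_h^k(x_h,a_h)\big].
\]
The left side of the claim is $|\sqrt{M_{H+1}}-\sqrt{M_1}|$. Fix $h\le H$. View $p=f_h^k(z\mid x,a)$ and $q=\T_h^{\pi^k}f_{h+1}^k(z\mid x,a)$ as functions of $(k,x,a,z)$, and give such functions the $L^2$ norm $\|u\|^2=\sum_k\E_{d_h^{\pi^k}}\int u^2\,d\lambda$. By the definition of $M_h$ and by \eqref{eq:mean},
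\[
M_h=S_h+\|\sqrt{zp}\|^2,\qquad M_{h+1}=S_h+\|\sqrt{zq}\|^2 .
\]
Thus $\sqrt{M_h}$ and $\sqrt{M_{h+1}}$ are the lengths of the vectors $(\sqrt{S_h},\sqrt{zp})$ and $(\sqrt{S_h},\sqrt{zq})$ in $\mathbb R\oplus L^2$. Hence
\[
\big|\sqrt{M_{h+1}}-\sqrt{M_h}\big|\le\|\sqrt{zp}-\sqrt{zq}\|\le\|\sqrt p-\sqrt q\| .
\]
Summing over $h$ proves the claim.
\end{proof}

\section{Small-Loss Bounds for Online Distributional RL}\label{sec:online}

We recall \online{}, which can be run with or without uniform action exploration (UAE). It starts from the confidence set $\G_0=\F$. Round $k=1,\dots,K$ has three steps.
\begin{enumerate}
\item \emph{Plan.} Choose $f^k\in\G_{k-1}$ to minimize $\min_a\bar f_1(x_1,a)$, and let $\pi^k=\pi^{f^k}$.
\item \emph{Collect.} Obtain one transition $(x_{h,k},a_{h,k},c_{h,k},x'_{h,k})$ for each $h$. Without UAE, all of them come from one trajectory of $\pi^k$. With UAE, each comes from its own run, which follows $\pi^k$ until step $h$ and then acts uniformly at random.
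\item \emph{Fit.} For all $h$, $f\in\F$ and $i\le k$, independently draw $y^f_{h,i}\sim f_{h+1}(x'_{h,i},\pi^f_{h+1}(x'_{h,i}))$ and form the label $z^f_{h,i}=c_{h,i}+y^f_{h,i}$. With $L^f_{h,k}(g)=\sum_{i\le k}\log g(z^f_{h,i}\mid x_{h,i},a_{h,i})$, set
\begin{equation}\label{eq:conf}
\G_k=\Big\{f\in\F:\ L^f_{h,k}(f_h)\ge\max_{g\in\F_h}L^f_{h,k}(g)-7\beta\ \text{ for all }h\Big\}.
\end{equation}
\end{enumerate}
The output $\bar\pi$ is the uniform mixture of $\pi^1,\dots,\pi^K$. If a confidence set is ever empty, the next round may use any fixed member of $\F$.

Let $\mu_{h,k}$ be the law of $(x_{h,k},a_{h,k})$ given the earlier rounds. Without UAE it is $d_h^{\pi^k}$. With UAE it has the same state marginal and a uniform action. Appendix~\ref{app:mle} derives the following from Markov's inequality.

\begin{lemma}[Confidence sets]\label{lem:mle}
Let $\beta=\log(HK|\F|/\delta)$. With probability at least $1-\delta$, for all $0\le k\le K$:
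\begin{enumerate}
\item[(i)] $Z^\star\in\G_k$;
\item[(ii)] $\sum_{i\le k}\E_{\mu_{h,i}}\,\rho^2(f_h,\T_h^\star f_{h+1})\le11\beta$ for all $f\in\G_k$ and all $h$.
\end{enumerate}
\end{lemma}

\subsection{The $\ell_1$ Distributional Eluder Dimension}

Lemma~\ref{lem:mle} controls the error of $f^k$ on earlier distributions, whereas Lemma~\ref{lem:telescope} asks for its error on the current one. The eluder dimension connects the two. Let $\Psi$ be a class of functions and $\D$ a class of distributions on a common space.

\begin{definition}[{\citealp[Appendix G]{wang2023}}]
A sequence $\nu_1,\dots,\nu_L\in\D$ is an \emph{$\varepsilon$-eluder sequence} if for each $t$ some $\psi\in\Psi$ satisfies $|\E_{\nu_t}\psi|>\varepsilon$ and $\sum_{i<t}|\E_{\nu_i}\psi|\le\varepsilon$. The dimension $\DE_1(\Psi,\D,\varepsilon_0)$ is the greatest length of an $\varepsilon$-eluder sequence over all $\varepsilon\ge\varepsilon_0$.
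\end{definition}

\begin{lemma}[Pigeonhole]\label{lem:eluder}
Let $d=\DE_1(\Psi,\D,1/K)$ and $B>0$. Let $\nu_1,\dots,\nu_K\in\D$, and let $\psi_1,\dots,\psi_K\in\Psi$ take values in $[0,2]$. If $\sum_{i<k}\E_{\nu_i}\psi_k\le B$ for every $k$, then
\[
\sum_{k=1}^K\E_{\nu_k}\psi_k\le1+2d+dB\log(2K).
\]
\end{lemma}
The proof is in Appendix~\ref{app:eluder}.

\subsection{Small-Loss Bounds for \online{}}

As in \citet{wang2023}, let $\Pi$ be a policy class that contains the greedy policies of $\F$, and define
\[
\Psi_h=\{D_\triangle(f_h,\T_h^\star f_{h+1}):f\in\F\},
\qquad
\D_h=\{d_h^\pi:\pi\in\Pi\}.
\]
The Q-type dimension is $\DE_1(\varepsilon)=\max_h\DE_1(\Psi_h,\D_h,\varepsilon)$. The V-type dimension $\DE_{1,v}(\varepsilon)$ is defined in the same way, after averaging each function over a uniform action and replacing each distribution by its state marginal.

\begin{theorem}\label{thm:online}
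Under Assumption~\ref{ass:bc}, fix $\delta\in(0,1)$ and run \online{} with $\beta=\log(HK|\F|/\delta)$. Let $(\kappa,d)=(1,\DE_1(1/K))$ without UAE, and $(\kappa,d)=(A,\DE_{1,v}(1/K))$ with UAE. With probability at least $1-\delta$, inequality \eqref{eq:shape} holds with
\[
\Gamma=\kappa\big(1+2d+22d\beta\log(2K)\big).
\]
In particular, if $K\ge2$ and $d\ge1$, then on this event
\begin{align*}
\sum_{k=1}^K\big(V^{\pi^k}-V^\star\big)&\le15H\sqrt{KV^\star d\beta\log K}+51H^2d\beta\log K
&&\text{without UAE},\\
V^{\bar\pi}-V^\star&\le15H\sqrt{\frac{AV^\star d\beta\log K}{K}}+\frac{51H^2Ad\beta\log K}{K}
&&\text{with UAE}.
\end{align*}
\end{theorem}

These are the two bounds of \citet[Theorem 5.5]{wang2023}, where the constants are $160$ and $18000$. The conditions $K\ge2$ and $d\ge1$ are implicit there, since otherwise the stated bounds equal zero. The form with $\Gamma$ covers those cases too. Their appendix also studies modified confidence sets for infinite classes, a variant that we do not treat.

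\subsection{Proof of Theorem~\ref{thm:online}}

Work on the event of Lemma~\ref{lem:mle}. Fix $h$ and write $e_k=D_\triangle(f_h^k,\T_h^\star f_{h+1}^k)$. Since $f^k\in\G_{k-1}$, part (ii) and \eqref{eq:equiv} give $\sum_{i<k}\E_{\mu_{h,i}}e_k\le22\beta$. Apply Lemma~\ref{lem:eluder} with $B=22\beta$. Without UAE we apply it to $e_k$ and $\mu_{h,k}$, and with UAE to their action averages and state marginals. In both cases $d_h^{\pi^k}\le\kappa\mu_{h,k}$, so
\[
\sum_k\E_{d_h^{\pi^k}}\,\rho^2(f_h^k,\T_h^\star f_{h+1}^k)\le\kappa\sum_k\E_{\mu_{h,k}}e_k\le\Gamma .
\]
By part (i) and the choice of $f^k$, we have $\bar f_1^k(x_1,\pi^k)\le V^\star$. Also $\T_h^\star f_{h+1}^k=\T_h^{\pi^k}f_{h+1}^k$. Lemma~\ref{lem:telescope} now gives
\[
\sqrt{\textstyle\sum_kV^{\pi^k}}\le\sqrt{KV^\star}+H\sqrt\Gamma,
\]
and squaring proves \eqref{eq:shape}.

It remains to read off the constants. If $K\ge2$ and $d\ge1$, then $\log(2K)\le2\log K$ and $\beta\log K\ge(\log2)^2>3/7$. Hence $\Gamma\le(7+44)\kappa d\beta\log K$, and $2\sqrt{51}<15$. For the PAC bound, divide by $K$ and use $V^{\bar\pi}=K^{-1}\sum_kV^{\pi^k}$. \qed

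\section{Small-Loss Bounds for Offline Distributional RL}\label{sec:offline}

Lemma~\ref{lem:telescope} is two-sided, so it also serves for pessimism. Suppose that for each $h$ we have $N$ i.i.d.\ transitions with $(x,a)\sim\nu_h$. Let $\Pi$ now be any finite policy class, and let $C^\pi=\max_h\|\mathrm d d_h^\pi/\mathrm d\nu_h\|_\infty$.

For each $\pi\in\Pi$, the algorithm \offline{} of \citet{wang2023} builds a set $\G_\pi$ as in \eqref{eq:conf} from these $N$ transitions, with $\pi$ in place of $\pi^f$ in the labels. It chooses $f^\pi\in\G_\pi$ to maximize $\bar f_1(x_1,\pi)$. It returns the policy $\hat\pi$ whose pessimistic cost $\bar f_1^\pi(x_1,\pi)$ is smallest.\footnote{Their pseudocode prints a maximum in this last step. Their proof uses the minimum, as does the restatement in \citet{wang2024more}.}

\begin{theorem}\label{thm:offline}
Under Assumption~\ref{ass:bc}, run \offline{} with $\beta=\log(H|\Pi||\F|/\delta)$. With probability at least $1-\delta$, every $\pi\in\Pi$ with $C^\pi<\infty$ satisfies
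\[
V^{\hat\pi}-V^\pi\le7H\sqrt{\frac{C^\pi V^\pi\beta}{N}}+\frac{11H^2C^\pi\beta}{N}.
\]
\end{theorem}

The original statement has the constants $9$ and $30$.

\begin{proof}
By the last paragraph of Appendix~\ref{app:mle}, with probability at least $1-\delta$ we have $Z^\pi\in\G_\pi$ and $\E_{\nu_h}\rho^2(f_h^\pi,\T_h^\pi f_{h+1}^\pi)\le11\beta/N$ for all $\pi$ and $h$. Therefore
\[
V^{\hat\pi}\le\bar f_1^{\hat\pi}(x_1,\hat\pi)\le\bar f_1^\pi(x_1,\pi)
\le\Big(\sqrt{V^\pi}+H\sqrt{11C^\pi\beta/N}\Big)^2 .
\]
The first step uses $Z^{\hat\pi}\in\G_{\hat\pi}$, and the second uses the choice of $\hat\pi$. The third is Lemma~\ref{lem:telescope} with $K=1$, together with $d_h^\pi\le C^\pi\nu_h$. Expand the square and note that $2\sqrt{11}<7$.
\end{proof}

\section{Conclusion}

The small-loss theorem for \online{} follows from Markov's inequality, a greedy assignment to buckets, and the triangle inequality. Only the last of these involves the size of the costs. The leading and lower-order terms of the bound, with their factors $H$ and $H^2$, both come from expanding one square.

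\appendix
\begin{center}\Large\textbf{Appendices}\end{center}

\section{Proof of the Confidence Set Lemma}\label{app:mle}

\begin{proof}[Proof of Lemma~\ref{lem:mle}]
The case $k=0$ is trivial. Fix $h\in[H]$, $k\in[K]$, $f\in\F$ and $g\in\F_h$, and put $q=\T_h^\star f_{h+1}$. Write $s_i=(x_{h,i},a_{h,i})$, and let $z_i=z_{h,i}^f$ be the labels used in round $k$.

The label $z_i$ depends only on transition $i$ and on independent randomness. We may therefore regard it as drawn in round $i$ and hidden from the learner until round $k$. Given everything drawn before round $i$, we then have $s_i\sim\mu_{h,i}$ and $z_i\sim q(s_i)$. Let $\E_i$ denote this conditional expectation. The number $r_i=\E_{\mu_{h,i}}\rho^2(g,q)$ is determined before round $i$, and
\[
\E_i\sqrt{\frac{g(z_i\mid s_i)}{q(z_i\mid s_i)}}
=\E_{\mu_{h,i}}\int\sqrt{gq}\,d\lambda=1-\frac{r_i}2\le e^{-r_i/2}.
\]
By the tower rule, $\prod_{i\le k}e^{r_i/2}\sqrt{g(z_i\mid s_i)/q(z_i\mid s_i)}$ has mean at most $1$. By Markov's inequality, it exceeds $e^{2\beta}$ with probability at most $e^{-2\beta}$. Outside that event,
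\begin{equation}\label{eq:mle}
L^f_{h,k}(g)-L^f_{h,k}(q)+\sum_{i\le k}\E_{\mu_{h,i}}\rho^2(g,q)\le4\beta .
\end{equation}
Here $L^f_{h,k}(q)$ is almost surely finite, and $L^f_{h,k}(g)=-\infty$ is allowed. There are at most $HK|\F|^2\le\delta e^{2\beta}$ tuples $(h,k,f,g)$. So \eqref{eq:mle} holds for all of them with probability at least $1-\delta$.

For (i), take $f=Z^\star$, so that $q=f_h$. Then \eqref{eq:mle} gives $L^f_{h,k}(g)\le L^f_{h,k}(f_h)+4\beta$ for all $h$ and $g$, and hence $Z^\star\in\G_k$.

For (ii), take $f\in\G_k$ and $g=f_h$. By completeness $q\in\F_h$, so \eqref{eq:conf} gives $L^f_{h,k}(f_h)-L^f_{h,k}(q)\ge-7\beta$. The sum in \eqref{eq:mle} is thus at most $11\beta$.
\end{proof}

\paragraph{Offline data}
The same derivation gives \eqref{eq:mle} with $k=N$, $\mu_{h,i}=\nu_h$ and $q=\T_h^\pi f_{h+1}$. The union bound now ranges over at most $H|\Pi||\F|^2\le\delta e^{2\beta}$ tuples $(h,\pi,f,g)$. Taking $f=Z^\pi$ shows that $Z^\pi\in\G_\pi$. Taking $f\in\G_\pi$ and $g=f_h$ shows that $N\,\E_{\nu_h}\rho^2(f_h,\T_h^\pi f_{h+1})\le11\beta$.

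\section{Proof of the Pigeonhole Lemma}\label{app:eluder}

\begin{proof}[Proof of Lemma~\ref{lem:eluder}]
Let $n(\varepsilon)$ be the number of indices $k$ with $\E_{\nu_k}\psi_k>\varepsilon$. Fix $\varepsilon\ge1/K$, take $\lceil B/\varepsilon\rceil$ empty buckets, and go through these indices in increasing order. Put $k$ into the bucket $I$ whose current load $\sum_{i\in I}\E_{\nu_i}\psi_k$ is smallest. The loads add up to at most $B$, so the smallest is at most $\varepsilon$.

Each bucket therefore indexes an $\varepsilon$-eluder sequence, and so holds at most $d$ indices. This shows that $n(\varepsilon)\le d(1+B/\varepsilon)$. Using $n(\varepsilon)\le K$ for $\varepsilon<1/K$, we conclude that
\[
\sum_k\E_{\nu_k}\psi_k=\int_0^2n(\varepsilon)\,\mathrm d\varepsilon
\le1+\int_{1/K}^2d\Big(1+\frac B\varepsilon\Big)\mathrm d\varepsilon
\le1+2d+dB\log(2K).\qedhere
\]
\end{proof}

\end{document}
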